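# Matching Preconditioners for the Optimal Control of Underactuated PDE Systems

Claude

*Autonomous unpublished manuscript*

The matching approximation of the Schur complement gives solvers for distributed control problems whose convergence depends neither on the mesh size nor on the Tikhonov parameter β. Its theory requires the controlled quantity to be the one that is observed. We consider coupled systems in which some components are controlled and others are observed. We assume that controls are linked to observations by chains of sign-definite couplings between components with comparable diffusion and common transport. Under an explicit condition on the coupling graph, we prove that two shifted scalar solves per component give a preconditioner that is uniform in β ∈ (0, 1], the mesh and the time step. The coefficients need only be bounded and measurable. Components outside the chains require a stability bound in the stationary case, and a sufficiently small time step in the time-dependent case. The graph condition is exact for our class of matrices: whenever it fails, the class contains every regularized least squares problem. For constant couplings and a common differential operator no graph condition is needed. There we obtain the sharp eigenvalue interval [1/(1 + ρ), 1], with ρ computed from two small Riccati equations, and show that ρ stays bounded as β → 0 exactly when the coupling has no transmission zero in the open right half plane.

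Key words and phrases: PDE constrained optimization; reaction–diffusion systems; underactuated control; preconditioning; Schur complement.

## 1 Introduction

In many control problems one cannot act on the quantity of interest. A drug is supplied in order to affect a cell population, or a reagent is added in order to obtain a product several reactions later. A Gauss–Newton step for such a problem has the form

$$\min_{y,u}\ \frac12\sum_{i\in\mathcal O}\|y_i-\hat y_i\|_{L_2}^2+\frac\beta2\sum_{i\in\mathcal I}\|u_i\|_{L_2}^2 \tag{1.1}$$
$$\text{s.t.}\qquad \mathcal L_iy_i=\sum_{j=1}^n c_{ij}y_j+u_i,\qquad i=1,\dots,n.$$

Here $\mathcal I$ is the set of *controlled* components, with $u_i=0$ for $i\notin\mathcal I$, and $\mathcal O$ is the set of *observed* components. The $\mathcal L_i$ are elliptic or parabolic operators, and the $c_{ij}$ are bounded functions. The sets $\mathcal I$ and $\mathcal O$ may be disjoint.

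With one finite element space for all variables, the optimality conditions have the matrix

$$\mathcal A=\begin{bmatrix}M_{\mathcal O}&0&\mathbf K^T\\0&\beta I\otimes M&-M_{\mathcal I}^T\\ \mathbf K&-M_{\mathcal I}&0\end{bmatrix},\qquad \mathbf K=\operatorname{diag}(K_i)-[R_{ij}]. \tag{1.2}$$

In (1.2), $M$ is the mass matrix, $K_i$ represents $\mathcal L_i$, and $R_{ij}$ is the mass matrix with weight $c_{ij}$. The block diagonal matrix $M_{\mathcal O}$ has the block $M$ for $i\in\mathcal O$ and zero otherwise, and $M_{\mathcal I}$ consists of the block columns of $I_n\otimes M$ indexed by $\mathcal I$.

For $n=1$, Pearson and Wathen [16] showed that two solves with $K+\beta^{-1/2}M$ precondition this system uniformly in β and the mesh. Optimization then costs a bounded number of simulations. We ask when the same is true of (1.1), whose (1,1) block may be singular and whose operators need not commute.

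Our answer is that the shift $\beta^{-1/2}$ must be shared out: each of the $r$ components on a chain from a control to an observation receives the shift $\beta^{-1/(2r)}$. Under the assumptions of Section 2.3, we prove that this works for the coupling graphs that we call admissible. For every other graph, the same assumptions allow systems as hard as arbitrary regularized least squares. We also identify the constant 1/2 of [16] as the simplest case of an invariant from control theory. This gives a sharp result for all constant couplings when the components share one operator.

Section 2 reviews earlier work and states our assumptions. Section 3 introduces the new approximation and proves the eigenvalue bounds and their converse. Section 4 treats constant couplings. Section 5 applies the results to stationary and time-dependent systems, and Section 6 concludes.

## 2 Preconditioners for Distributed Control

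### 2.1 Background

For a single equation without coupling, the Schur complement of (1.2) and its *matching* approximation are

$$S=KM^{-1}K^T+\frac1\beta M,\qquad \hat S=\Big(K+\frac1{\sqrt\beta}M\Big)M^{-1}\Big(K+\frac1{\sqrt\beta}M\Big)^T.$$

The following is proved in [16] for symmetric $K$ and extended in [17].

**Theorem 1** *If $M$ is symmetric positive definite and $K+K^T$ is positive semidefinite, then $\lambda(\hat S^{-1}S)\in[\frac12,1]$ for all $\beta>0$.*

It follows that $\operatorname{diag}(M,\beta M,\hat S)$ is a robust preconditioner for MINRES [13]. Time-dependent problems are treated in [15]. Schöberl and Zulehner [18] obtain robustness from blocks built on $\sqrt\beta K+M$. These contain no product of differential operators, which is an advantage because spectral equivalence need not survive squaring [2].

### 2.2 Partial observation and coupled systems

Mardal, Nielsen and Nordaas [10] and Beigl, Sogn and Zulehner [1] obtain robust preconditioners for limited observation. In their applications the control acts on the whole differential equation, and one block is of fourth order. Matching has been applied to reaction–diffusion systems in [14, 19]. We know of no earlier β-uniform bound, based on scalar second order solves, for systems with variable coefficients in which the observed components are not controlled.

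Several of our tools come from other subjects. The scale $\beta^{-1/(2r)}$ is familiar from cheap control of ordinary differential equations [9]. Testing one equation of a cascade with the next component is standard in controllability theory [6]. Lemma 2 is a two-operator relative of an inequality of Kato [8], and the induction in Lemma 3 resembles zero forcing on graphs [11]. Section 4 uses the completion of squares of Willems [21], and an invariant studied by Jonckheere and Silverman [7] and Glover and McFarlane [5].

### 2.3 The coupling network

Draw an edge $j\to i$ whenever $R_{ij}$ is allowed to be nonzero. Loops are permitted. Fix a family of vertex-disjoint directed paths, called *channels*. Each starts at its only vertex in $\mathcal I$ and ends at its only vertex in $\mathcal O$, and every vertex of $\mathcal I\cap\mathcal O$ is a channel by itself. Edges of channels are *firm* and all other edges are *free*. Vertices on no channel are *side vertices*. We call these data a *network*.

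If $i$ is the $k$th vertex of a channel with $r$ vertices, counted from the observed end, we set

$$s_i=\frac{k-1}{r},\qquad e_i=\frac kr.$$

Thus $s_j=e_i$ on each firm edge $j\to i$. The network is *admissible* if numbers $s_i=e_i\in[0,1]$ can be assigned to the side vertices so that the following hold.

**(N1)** We have $s_i=0$ on $\mathcal O$, $e_i=1$ on $\mathcal I$, and $s_j\le e_i$ for every edge $j\to i$.

**(N2)** For each $t$, the channels can be ordered so that every free edge $j\to i$ between channel vertices with $s_j=e_i=t$ leads from an earlier channel to a later one.

A *detour* is a path from a channel vertex $j$ to a channel vertex $i$ with $s_j=e_i$, whose interior is nonempty and consists of side vertices.

Write $L_i=M^{-1/2}K_iM^{-1/2}$ and $E_{ij}=M^{-1/2}R_{ij}M^{-1/2}$. Norms of vectors are Euclidean. For a constant $\Gamma\ge1$ we make three assumptions.

**(A1)** Every $L_i+L_i^T$ is positive semidefinite. For each channel there are a skew-symmetric $N$ and a symmetric positive semidefinite $D$ such that, for all $i$ on that channel, $D_i=L_i-N$ satisfies
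$$v^TD_iv\ge v^TDv,\qquad |w^TD_iv|\le\Gamma(v^TDv)^{1/2}(w^TDw)^{1/2}\qquad\forall v,w.$$

**(A2)** We have $\|E_{ij}\|\le\Gamma$ on all edges, and $|v^TE_{ij}v|\ge\Gamma^{-1}\|v\|^2$ for all $v$ on firm edges.

**(A3)** The principal submatrix of $\operatorname{diag}(L_i)-[E_{ij}]$ on the side vertices has an inverse of norm at most θ, where $\theta\le\Gamma$.

Assumption (A1) says that the components of a channel share their transport terms and have comparable diffusion. It places no bound on $N$ or $D$. Assumption (A3) is void if there are no side vertices. We do not assume that $\mathbf K$ is invertible.

## 3 A Schur Complement Approximation for Underactuated Systems

### 3.1 The preconditioners

Consider first a single channel with $r$ vertices, unit firm couplings, no free edges and $L_i=L$ symmetric positive definite. For an eigenvalue χ of $L$, the reduced Hessian has the eigenvalue $\beta+\chi^{-2r}$. This is comparable to $\beta\chi^{-2r}(\chi+\beta^{-1/(2r)})^{2r}$, which suggests the shifts

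$$\mu_i=\beta^{-(e_i-s_i)/2}.$$

We replace the singular block $M_{\mathcal O}$ by $\operatorname{diag}(\beta^{s_i}M)$ and define

$$\hat S=\operatorname{diag}\Big(\beta^{-s_i}(K_i+\mu_iM)M^{-1}(K_i+\mu_iM)^T\Big),\qquad
\mathcal P_1=\begin{bmatrix}\operatorname{diag}(\beta^{s_i}M)&0&0\\0&\beta I\otimes M&0\\0&0&\hat S\end{bmatrix}. \tag{3.1}$$

When all $K_i$ are symmetric we also define, with $Y_i=K_i+\mu_iM$,

$$\mathcal P_2=\begin{bmatrix}\operatorname{diag}(\beta^{(s_i+e_i)/2}Y_i)&0&0\\0&\beta I\otimes M&0\\0&0&\operatorname{diag}(\beta^{-(s_i+e_i)/2}Y_i)\end{bmatrix}. \tag{3.2}$$

Apart from mass matrix operations, each requires two scalar solves per component. Neither contains the couplings $R_{ij}$. For $n=1$ we recover the blocks of [16] and [18] respectively.

### 3.2 Eigenvalue bounds

The first lemma takes the place of simultaneous diagonalization.

**Lemma 2** *Under (A1), if $i$ and $j$ lie on the same channel, then for all $v,w$,*
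$$|w^TL_iv|\le\|v\|\,\|L_jw\|+2\Gamma\big(\|v\|\,\|L_iv\|\,\|w\|\,\|L_jw\|\big)^{1/2}.$$

*Proof.* The skew part $N$ cancels in the sum
$$w^TL_iv+v^TL_jw=w^TD_iv+v^TD_jw.$$
The right side has modulus at most $2\Gamma(v^TDv)^{1/2}(w^TDw)^{1/2}$. Finally $v^TDv\le v^TL_iv\le\|v\|\,\|L_iv\|$, and similarly for $w$ and $L_j$. □

Let $T$ be the scaled state matrix, with blocks

$$T_{ij}=\beta^{(e_i-s_j)/2}\big(\delta_{ij}L_i-E_{ij}\big). \tag{3.3}$$

Its differential part is $\operatorname{diag}(L_i/\mu_i)$. For $\beta\le1$, condition (N1) shows that each coupling term has norm at most Γ. The main step is to recover all components of a state from the observed ones, and all components of an adjoint from the controlled ones.

**Lemma 3** *There are $C$ and $\theta_0\in(0,1]$, depending only on $n$ and Γ, with the following property. Let the network be admissible and let (A1)–(A3) hold, with $\theta\le\theta_0$ if there is a detour. Then for $0<\beta\le1$ and all $y,p$,*
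$$\|y\|\le C\big(\|Ty\|+\|y_{\mathcal O}\|\big),\qquad \|p\|\le C\big(\|T^Tp\|+\|p_{\mathcal I}\|\big). \tag{3.4}$$

*Proof.* Throughout, $C$ denotes constants depending only on $n$ and Γ. Let $\|y\|=1$. Put $\theta'=\theta$ if there is a detour and $\theta'=0$ otherwise, and let
$$\eta=\|Ty\|+\|y_{\mathcal O}\|+\theta'.$$
We seek a lower bound for η, so we may suppose $\eta\le1$. By (3.3),
$$\|\mu_i^{-1}L_iy_i\|\le C\qquad\text{for all } i. \tag{3.5}$$

We begin with the side vertices. The inverse in (A3) is a polynomial in the matrix being inverted. For $l\ne k$, its $(k,l)$ block therefore vanishes unless a path of side vertices leads from $l$ to $k$, and in that case $s_l\le s_k$. The scaling (3.3) multiplies this block by $\beta^{(s_k-s_l)/2}\le1$. Solving the side equations thus gives, for each side vertex $k$,
$$\|y_k\|\le C\theta\Big(\|Ty\|+\sum_{l\leadsto k}\|y_l\|\Big). \tag{3.6}$$
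The sum is over the channel vertices $l$ from which $k$ can be reached through side vertices.

Now list the channel vertices by increasing $s_j$, breaking ties by the orders in (N2). Those with $s_j=0$ are observed, so $\|y_j\|\le\eta$. Let $j$ be a channel vertex with $s_j>0$, and let $j\to i$ be its firm edge. Let $\delta\le1$ be the maximum of η and the norms $\|y_l\|$ of all vertices listed before $j$. Since $s_i<s_j$, we have $\|y_i\|\le\delta$.

Write row $i$ of $Ty$ as
$$\mu^{-1}L_iy_i=E_{ij}y_j+g,\qquad \mu=\mu_i=\mu_j.$$
We claim that $\|g\|\le C\delta$. The vector $g$ consists of $(Ty)_i$ and the contributions of the other edges into $i$.

- If such an edge starts at a channel vertex $l$, then $s_l\le e_i=s_j$. In the case of equality (N2) applies, so in either case $l$ is listed before $j$.
- If it starts at a side vertex $k$, we use (3.6). Each $l\leadsto k$ has $s_l\le e_i$. If the inequality is strict, then $l$ is listed before $j$. Otherwise there is a detour, and the contribution of $l$ is at most $C\theta=C\theta'\le C\eta$.

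This proves the claim.

Lemma 2 remains true when $L_i$ and $L_j$ are both divided by μ. Applying it with $v=y_i$ and $w=y_j$, and using (A2) and (3.5), we find
$$\Gamma^{-1}\|y_j\|^2\le|y_j^TE_{ij}y_j|\le\mu^{-1}|y_j^TL_iy_i|+\|g\|\le C\delta+C\delta^{1/2}.$$
Hence $\|y_j\|\le C\delta^{1/4}$.

By induction along the list, and then (3.6), all components of $y$ have norm at most $C\eta^{4^{-n}}$. Since $\|y\|=1$, we conclude that $\eta\ge\eta_0$ for some $\eta_0(n,\Gamma)\in(0,1]$. Taking $\theta_0=\eta_0/2$ gives $\|Ty\|+\|y_{\mathcal O}\|\ge\eta_0/2$, which is the first inequality.

For the second, reverse all edges, exchange $\mathcal I$ and $\mathcal O$, and replace $(s_i,e_i)$ by $(1-e_i,1-s_i)$. The reversed network is admissible, and it has a detour only if the original does. The transposed matrices satisfy (A1)–(A3), and their scaled state matrix is $T^T$. □

**Theorem 4** *Under the hypotheses of Lemma 3, the matrix $\mathcal A$ is nonsingular and*
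$$\lambda(\mathcal P_1^{-1}\mathcal A)\in[-C,-C^{-1}]\cup[C^{-1},C]\qquad\text{for all }0<\beta\le1,$$
*where $C$ depends only on $n$ and Γ. If all $K_i$ are symmetric, the same holds for $\mathcal P_2$.*

*Proof.* Change variables to $\beta^{s_i/2}M^{1/2}y_i$, $\beta^{1/2}M^{1/2}u_i$ and $\beta^{-e_i/2}M^{1/2}p_i$, keeping the same names. Put $F=\operatorname{diag}(I+L_i/\mu_i)$. The three matrices become
$$\mathcal A=\begin{bmatrix}\Pi&0&T^T\\0&I&-\iota^T\\T&-\iota&0\end{bmatrix},\qquad \mathcal P_1=\operatorname{diag}(I,I,FF^T),\qquad \mathcal P_2=\operatorname{diag}(F,I,F),$$
where Π projects onto the observed components and ι is the inclusion of the controlled ones.

Let $x=(y,u,p)$ and $\mathcal Ax=f=(f_1,f_2,f_3)$. Then
$$\|y_{\mathcal O}\|^2+\|u\|^2=y^Tf_1+u^Tf_2-p^Tf_3\le\|x\|\,\|f\|.$$
Also $Ty=f_3+\iota u$, $T^Tp=f_1-\Pi y$ and $p_{\mathcal I}=u-f_2$. So (3.4) gives $\|x\|\le C\|f\|+C(\|x\|\,\|f\|)^{1/2}$, and therefore
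$$\|\mathcal A^{-1}\|\le C. \tag{3.7}$$

Next split
$$\mathcal A=\mathcal F+\mathcal R,\qquad \mathcal F=\begin{bmatrix}0&0&F^T\\0&I&0\\F&0&0\end{bmatrix}.$$
The matrices $L_i$ do not occur in $\mathcal R$, so $\|\mathcal R\|\le C$. Let $\mathcal P$ be either preconditioner. Since $v^TFv\ge\|v\|^2$, we have $\mathcal P\succeq I$. Moreover $\mathcal P^{-1/2}\mathcal F\mathcal P^{-1/2}$ is orthogonal, because $\mathcal F\mathcal P^{-1}\mathcal F=\mathcal P$. Consequently
$$\|\mathcal P^{-1/2}\mathcal A\mathcal P^{-1/2}\|\le1+\|\mathcal R\|.$$
The identity $\mathcal A^{-1}=\mathcal F^{-1}-\mathcal F^{-1}(\mathcal R-\mathcal R\mathcal A^{-1}\mathcal R)\mathcal F^{-1}$ gives in the same way
$$\|\mathcal P^{1/2}\mathcal A^{-1}\mathcal P^{1/2}\|\le1+\|\mathcal R\|+\|\mathcal R\|^2\|\mathcal A^{-1}\|,$$
and (3.7) completes the proof. □

MINRES therefore reduces the preconditioned residual by a given factor in a number of steps bounded independently of β and of the size of the matrices. No coefficient has been differentiated and no elliptic regularity has been used. We have not tried to optimize the constants, and those in our proof grow very rapidly with $n$.

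**Note.** The assumptions are algebraic, so each $y_i$ may itself be vector valued. Several parallel channels of equal length can then be treated as one, provided the matrix couplings between consecutive layers are definite.

### 3.3 Networks that are not admissible

We now show that failure of admissibility is an obstacle for every method, and not only for (3.1). When $\mathbf K$ is invertible, the *reduced Hessian* is the Schur complement of (1.2) on the control variables. Its quadratic form is the quadratic part of the cost, doubled, after the state has been eliminated.

**Theorem 5** *Suppose that the network is not admissible. Let $J$ be any square matrix with $\|J\|\le1$, and let $\kappa\ge1$ and $0<\theta\le1$. Then there are $\beta\in(0,1]$ and a system (1.2) satisfying (A1)–(A3) with $\Gamma=2$ such that:*

*(i) $M=I$, each $K_i$ is a positive multiple of $I$, and each $R_{ij}$ is one of $0,\pm I,J,J-I$;*

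*(ii) after a fixed linear recombination of the control components, the reduced Hessian is spectrally equivalent to a block diagonal matrix with one block $\beta(I+\kappa^2J^TJ)$ and all other blocks multiples of $I$. The constants depend only on $n$.*

*Proof.* Put $R_{ij}=I$ on firm edges, and $K_i=\omega I$ with $\omega=2n+\theta^{-1}$ on side vertices. Free couplings are zero unless specified below. Along each channel $K_i$ will be a constant multiple of $I$, so (A1)–(A3) hold. The nonzero couplings will form an acyclic graph, so $\mathbf K$ is invertible.

Suppose first that (N1) cannot be satisfied. Attach a source vertex with $s=1$ before each controlled vertex, and a sink vertex with $e=0$ after each observed one. Call a path a *shortcut* if it runs from a source or channel vertex $j$ to a sink or channel vertex $i$, has only side vertices in its interior, and has $s_j>e_i$.

A shortcut must exist. Otherwise we could give each side vertex the largest $s_j$ among the sources and channel vertices that reach it through side vertices, or zero if there are none, and (N1) would hold.

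If the shortcut contains controlled side vertices, restart it at the source of the last of them. If it then contains observed side vertices, stop it at the sink of the first. It is still a shortcut, with end values $s>e$ and $q\ge0$ side vertices. By our conventions on channels it contains a free edge. Put $J$ on one of its free edges and $I$ on the others, and take $K_i=\mu_iI$ on the channels.

In the variable $\tilde u=\sqrt\beta u$, each channel passes its control unchanged to its observed end. The shortcut adds $\omega^{-q}\beta^{-(s-e)/2}J\tilde u_l$ to one observed component, for one control $l$. Choose $\beta\le1$ so that the scalar factor is κ. Then $y_{\mathcal O}$ is the sum of this term and a vector of norm at most $\|\tilde u\|$. Hence the form $\|\tilde u\|^2+\|y_{\mathcal O}\|^2$ is within a factor 3 of
$$\|\tilde u\|^2+\kappa^2\|J\tilde u_l\|^2,$$
which proves (ii).

Suppose instead that (N2) fails at some $t$. The free edges in question then contain a cycle through distinct channels, which we label $1\to2\to\dots\to d\to1$ with $d\ge2$. Put $J-I$ on the last edge and $-I$ on the others. Take $K_i=I$ on all channels and $\beta=\kappa^{-2}$. The observations on these $d$ channels are
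$$o_k=u_k-u_{k-1}\quad(2\le k\le d),\qquad o_1=u_1+(J-I)u_d=Ju_d-\sum_{k=2}^do_k.$$
In the variables $u_d,o_2,\dots,o_d$, their contribution to the Hessian form is equivalent to
$$\beta\|u_d\|^2+\|Ju_d\|^2+\sum_{k\ge2}\|o_k\|^2.$$
All other controls decouple and contribute multiples of $I$. □

In these systems a shifted solve is a scalar multiplication. A robust preconditioner for them is thus a preconditioner for Tikhonov regularization of an arbitrary matrix, uniform in the regularization parameter. Theorem 5 concerns the class defined by (A1)–(A3); we do not claim that its examples arise from a finite element discretization.

## 4 Sharp Bounds for Constant Couplings

If the couplings are constant and the components share one operator, we can dispense with channels. Let $L=M^{-1/2}KM^{-1/2}$, where $K+K^T$ is positive semidefinite. Consider the state equation and homogeneous cost

$$Ly=Ay+Bu,\qquad \mathcal J=\|Cy\|^2+\beta\|u\|^2. \tag{4.1}$$

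Here $A$, $B$ and $C$ are real matrices of sizes $n\times n$, $n\times m$ and $m'\times n$. We write $L$ for $I\otimes L$, $A$ for $A\otimes I$, and so on, and assume that $L-A$ is invertible. The reduced Hessian is
$$H=\beta I+G^TG,\qquad G=C(L-A)^{-1}B.$$
It depends on $(A,B,C)$ only through the function $C(zI-A)^{-1}B$. We may therefore assume that the triple is controllable and observable. The matrix $L$ need not be normal.

We require two classical results; see [9] for the first and [3, 4] for the second.

**Theorem 6** *The Riccati equations*
$$A^TX+XA-\beta^{-1}XBB^TX+C^TC=0,\qquad AZ+ZA^T-ZC^TCZ+\beta^{-1}BB^T=0$$
*have unique symmetric positive definite solutions. The eigenvalues of $A_c=A-\beta^{-1}BB^TX$ and of $A-ZC^TC$ have negative real parts.*

**Theorem 7** *Let $f_1,f_2$ be analytic on $\operatorname{Re}z>0$, with $c^{-1}\le|f_1|+|f_2|\le c$. Then $af_1+bf_2=1$ for analytic functions $a,b$ that are bounded in terms of $c$ alone.*

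We propose the approximation
$$\hat H=\Phi^T\Phi,\qquad \Phi=\sqrt\beta\,I+\frac1{\sqrt\beta}B^TX(L-A)^{-1}B,$$
for which
$$\Phi^{-1}=\frac1{\sqrt\beta}\Big(I-\frac1\beta B^TX(L-A_c)^{-1}B\Big). \tag{4.2}$$
After $A_c$ has been reduced to triangular form, applying $\hat H^{-1}$ takes $2n$ scalar solves with matrices $K+\sigma M$ or their transposes. The shifts σ are the eigenvalues of $-A_c$, so they have positive real part.

**Theorem 8** *Let ρ be the largest eigenvalue of $XZ$. Then*
$$\lambda(\hat H^{-1}H)\in\Big[\frac1{1+\rho},\,1\Big].$$
*For given $A,B,C$ and β, no smaller closed interval is valid for all $L$ as above.*

*Proof.* Let $(y,u)$ satisfy the state equation and put $v=\Phi u=\sqrt\beta u+\beta^{-1/2}B^TXy$. Substituting $Ly=Ay+Bu$ and using the two Riccati equations gives
$$2(Xy)^TLy=\|v\|^2-\mathcal J,\qquad 2(Z^{-1}y)^TLy=\mathcal J-\big\|\sqrt\beta u-\beta^{-1/2}B^TZ^{-1}y\big\|^2. \tag{4.3}$$
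If Ξ is a symmetric positive semidefinite $n\times n$ matrix, then $(\Xi y)^TLy=(\Xi^{1/2}y)^TL(\Xi^{1/2}y)\ge0$. Taking $\Xi=X$ and $\Xi=\rho Z^{-1}-X$, we obtain
$$0\le\|v\|^2-\mathcal J\le2\rho(Z^{-1}y)^TLy\le\rho\mathcal J.$$
Since $\mathcal J=u^THu$ and $\|v\|^2=u^T\hat Hu$, this is the stated bound.

By (4.3), the upper end is attained when $L$ is skew-symmetric. For the lower end, put
$$A_+=A+\beta^{-1}BB^TZ^{-1}=-Z(A-ZC^TC)^TZ^{-1},$$
whose eigenvalues have positive real parts. Choose $y_0\ne0$ with $Xy_0=\rho Z^{-1}y_0$, and set
$$y(t)=e^{tA_+}y_0,\qquad u(t)=\beta^{-1}B^TZ^{-1}y(t),\qquad t\le0. \tag{4.4}$$
The components of $y$ span a finite-dimensional subspace of $L_2(-\infty,0)$ that is invariant under $d/dt$. Let $L$ be the matrix of $d/dt$ in an orthonormal basis of this subspace. Then $L+L^T$ is positive semidefinite, the state equation holds, and $2(\Xi y)^TLy=y_0^T\Xi y_0$ for symmetric Ξ. By (4.3), $\mathcal J=y_0^TZ^{-1}y_0$ and $\|v\|^2=(1+\rho)\mathcal J$.

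If $L-A$ is singular for this $L$, we use $L+\epsilon I$ and let $\epsilon\downarrow0$. This is legitimate because $y=\beta^{-1/2}(L-A_c)^{-1}Bv$, so that $\mathcal J$ depends continuously on $L$ for fixed $v$. □

For $A=0$ and $B=C=1$ we have $X=\sqrt\beta$, $Z=1/\sqrt\beta$ and $\rho=1$, which gives the interval of Theorem 1. In general $(1+\rho)^{-1/2}$ is the optimal stability margin of Glover and McFarlane [5]. The constant 1/2 of [16] is thus the squared stability margin of an integrator.

It remains to decide when the bound is uniform in β. A *transmission zero* is a point $z$ at which $\begin{bmatrix}zI-A&-B\\C&0\end{bmatrix}$ has less than its generic rank.

**Theorem 9** *The number ρ is bounded for $0<\beta\le1$ if and only if no transmission zero has positive real part.*

*Proof.* Let $\mathbb S$ be the ring of complex rational functions that are bounded on the right half plane. It is a principal ideal domain, so matrices over it have Smith forms [20]. When $L$ is a scalar $z$, the map from $v$ to $(Cy,\sqrt\beta u)$ is
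$$\mathcal N_\beta(z)=\begin{bmatrix}\beta^{-1/2}C(zI-A_c)^{-1}B\\ I-\beta^{-1}B^TX(zI-A_c)^{-1}B\end{bmatrix},$$
which has entries in $\mathbb S$. The identities (4.3) hold for complex vectors on taking real parts. They show that $\mathcal N_\beta$ is an isometry on the imaginary axis, and that its singular values are at least $(1+\rho)^{-1/2}$ for $\operatorname{Re}z\ge0$.

Let $P$ and $Q$ be the upper and lower blocks of $\mathcal N_1$. The variables $v$ belonging to the parameters 1 and β describe the same pairs $(y,u)$. Each is a constant linear function of $(y,u)$, and each determines $(y,u)$ through a matrix over $\mathbb S$. Hence
$$\mathcal G_\beta:=\begin{bmatrix}P\\ \sqrt\beta Q\end{bmatrix}=\mathcal N_\beta\Psi_\beta,\qquad \Psi_\beta\text{ invertible over }\mathbb S. \tag{4.5}$$
Column operations replace $A$ by $A_c$ in the definition of a transmission zero. The zeros with $\operatorname{Re}z>0$ are therefore the points there at which $P$ loses rank.

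*Sufficiency.* Suppose there are no such points. Write $P=U\Delta V$ in Smith form. Let $\nu_k$ be the diagonal entry in column $k$ of Δ, taken as zero if $k>m'$. We construct units $g_k$ of $\mathbb S$ such that $|g_k|$ is comparable to $|\nu_k|+\sqrt\beta$ on the half plane, uniformly for $\beta\le1$.

If $\nu_k=0$, take $g_k=\sqrt\beta$. Otherwise the zeros of $\nu_k$ in the closed half plane lie on the imaginary axis or at infinity. So $\nu_k$ is a unit times $\prod_j\phi_j^{d_j}$, where the $\phi_j$ are distinct functions of the form $(z-\mathrm i\xi)/(z-\mathrm i\xi+1)$ with ξ real, or $1/(z+1)$. Take
$$g_k=\prod_j\big(\phi_j+\beta^{1/(2d_j)}\big)^{d_j}.$$
Since $\operatorname{Re}\phi_j\ge0$, the modulus of the $j$th factor is comparable to $|\phi_j|^{d_j}+\sqrt\beta$. At each point all but at most one of the $|\phi_j|$ exceed a fixed positive constant. This gives the required comparison.

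By Theorem 7 there are $a_k,b_k$, bounded uniformly in β, with $a_k\nu_k+b_k\sqrt\beta=g_k$. Put $\Lambda=\operatorname{diag}(g_k)V$. Then $\mathcal G_\beta\Lambda^{-1}$ is uniformly bounded. By (4.5), the isometry on the imaginary axis and the maximum principle, so is $\Psi_\beta\Lambda^{-1}$.

The matrix $\mathcal N_1$ has full column rank on the closed half plane and at infinity. Its Smith form gives fixed matrices $Y_P,Y_Q$ over $\mathbb S$ with $Y_PP+Y_QQ=I$. If $\mathbf a$ is the $m\times m'$ diagonal matrix with entries $a_k$, then
$$\Lambda=\mathbf aU^{-1}P+\operatorname{diag}(b_k)V\big(\sqrt\beta\,Y_PP+Y_Q\sqrt\beta\,Q\big)=Y_0\mathcal G_\beta$$
with $Y_0$ uniformly bounded. Thus $Y=\Psi_\beta\Lambda^{-1}Y_0$ is analytic, is uniformly bounded, and satisfies $Y\mathcal N_\beta=I$.

A bounded analytic function on the half plane acts, through the Laplace transform, as a causal operator on $L_2(\mathbb R)$. It therefore acts on $L_2(-\infty,0)$ with norm at most its supremum. For the trajectory (4.4) we have $(Cy,\sqrt\beta u)=\mathcal N_\beta v$ in this sense, and so
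$$(1+\rho)\mathcal J=\|v\|^2\le\|Y\|_\infty^2\,\mathcal J.$$
Hence ρ is bounded.

*Necessity.* Let $P$ have generic rank $k$, and smaller rank at a point ζ with $\operatorname{Re}\zeta>0$. By the Cauchy–Binet formula,
$$\det\big(\mathcal G_\beta(\zeta)^*\mathcal G_\beta(\zeta)\big)=O(\beta^{m-k+1}).$$
Since $Q(\infty)=I$, some $m\times m$ minor of $\mathcal G_\beta$ with $k$ rows from $P$ is not identically zero. Write it as $\beta^{(m-k)/2}\nu$. On the imaginary axis (4.5) gives $|\det\Psi_\beta|\ge\beta^{(m-k)/2}|\nu|$.

Divide ν by a Blaschke product to obtain $\nu_0\in\mathbb S$ with the same modulus on the axis and $\nu_0(\zeta)\neq0$. The maximum principle for $\nu_0/\det\Psi_\beta$ gives $|\det\Psi_\beta(\zeta)|\ge\beta^{(m-k)/2}|\nu_0(\zeta)|$. Therefore
$$(1+\rho)^{-m}\le\det\big(\mathcal N_\beta(\zeta)^*\mathcal N_\beta(\zeta)\big)=O(\beta),$$
and ρ is unbounded as $\beta\to0$. □

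## 5 Applications

We first note some admissible networks.

- With one controlled component, one observed component and a channel joining them, (N2) is void. The network is admissible exactly when every directed path from the control to the observation visits all vertices of the channel, since a path that misses one contains a shortcut and conversely. This allows arbitrary feedback towards the control, and includes every network whose underlying undirected graph is a tree.
- If $\mathcal I\subset\mathcal O$ or $\mathcal O\subset\mathcal I$, every coupling graph is admissible. One gives all side vertices the value 0 in the first case and 1 in the second.

Now let Ω be a bounded domain, and consider, with homogeneous Dirichlet conditions,

$$\mathcal L_i=-\nabla\cdot(a_i\nabla)+\mathbf w\cdot\nabla\qquad\text{or}\qquad \mathcal L_i=\partial_t-\nabla\cdot(a_i\nabla)+\mathbf w\cdot\nabla. \tag{5.1}$$

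The field $\mathbf w$ is bounded and divergence free. The $a_i$ are measurable symmetric matrix functions with $\varepsilon I\preceq a_i\preceq\Gamma\varepsilon I$ for some $\varepsilon>0$. We assume that $|c_{ij}|\le\Gamma$, and that on each firm edge either $c_{ij}\ge\Gamma^{-1}$ everywhere or $c_{ij}\le-\Gamma^{-1}$ everywhere.

We use any conforming Galerkin space. In the time-dependent case we use backward Euler with step τ on $(0,t_f)$, with given initial values and with the coefficients averaged over each step. The matrix $M$ is then τ times the block diagonal matrix of spatial mass matrices.

**Theorem 10** *Let $0<\beta\le1$ and let the network be admissible.*

*(a) In the stationary case assume (A3), with $\theta\le\theta_0$ if there is a detour. Then the bound of Theorem 4 holds for $\mathcal P_1$, and for $\mathcal P_2$ if $\mathbf w=0$, with $C$ depending only on $n$ and Γ.*

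*(b) In the time-dependent case the bound holds for $\mathcal P_1$ with $C$ depending only on $n$, Γ and $t_f$. Assumption (A3) is not needed, but if there are side vertices we require $\tau\le\tau_0(n,\Gamma)$.*

*Proof.* In (a), assumption (A1) holds with $N$ the convection matrix and $D$ equal to ε times the stiffness matrix of the Laplacian, both scaled on each side by $M^{-1/2}$. Assumption (A2) follows from the bounds on $c_{ij}$.

In (b), let Σ be the lower shift matrix in time. Then
$$L_i=\tau^{-1}(I-\Sigma)\otimes I+\operatorname{diag}_k\big(L_i^{(k)}\big),$$
where the $L_i^{(k)}$ are stationary matrices as in (a). For $0\le\omega\tau\le\frac12$ put $q=1-\omega\tau$ and $W=\operatorname{diag}_k(q^k)\otimes I$. Then $\|W\|\,\|W^{-1}\|\le e^{2\omega t_f}$, and $W$ commutes with the couplings. Furthermore,
$$WL_iW^{-1}=\tau^{-1}(I-q\Sigma)\otimes I+\operatorname{diag}_k\big(L_i^{(k)}\big). \tag{5.2}$$
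The first term is the same for all $i$, and its symmetric part is at least $\omega I$. Adding its skew part to $N$ and its symmetric part to $D$, we see that the matrices (5.2) satisfy (A1) with the same Γ.

If there are no side vertices, take $\omega=0$. Otherwise take $\omega=n\Gamma+\theta_0^{-1}$ and $\tau_0=1/(2\omega)$, so that (A3) holds for (5.2) with $\theta=\theta_0$. Lemma 3 now applies to $WTW^{-1}$. Hence (3.4) holds for $T$, with the constant multiplied by $e^{2\omega t_f}$. The proof of Theorem 4 used only (3.4), the bounds on the scaled couplings and the semidefiniteness of $L_i+L_i^T$, so it applies unchanged. □

These bounds do not depend on the mesh, the polynomial degree, ε or $\mathbf w$. In (b), applying $\hat S^{-1}$ takes one forward and one backward sweep in time for each component, which we assume to be carried out exactly. In (a) with $\mathbf w=0$, the blocks of $\mathcal P_2$ may be replaced by any spectrally equivalent matrices. The total work for a fixed tolerance is then linear in the number of unknowns whenever a uniform linear-cost preconditioner for scalar reaction–diffusion equations is available, as in [12].

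The same weighting removes the restriction on zeros in Section 4. For a time-dependent system (4.1), choose $\omega\ge0$ at least as large as the real part of every transmission zero, and let $\omega\tau\le\frac12$. Apply Theorems 8 and 9 to the operator $WLW^{-1}-\omega I$ and the triple $(A-\omega I,B,C)$, obtaining $\hat H_\omega$ and $\rho_\omega$. The reduced Hessian of this system satisfies
$$u^TWH_\omega Wu=\beta\|Wu\|^2+\|WGu\|^2.$$
So $W\hat H_\omega W$ preconditions $H$ with condition number at most $e^{4\omega t_f}(1+\rho_\omega)$. This is bounded for $0<\beta\le1$, whatever the triple $(A,B,C)$.

Finally, we evaluate Theorem 8 for the cascade $Ly_k=y_{k+1}$ for $k<r$, $Ly_r=u$, with $y_1$ observed. Rescaling $L$ and the components by powers of $\beta^{1/(2r)}$ shows that ρ does not depend on β. For $\beta=1$ one checks by substitution that $X=Z$ is as given in Table 1.

| $r$ | $X=Z$ | ρ | Sharp condition number bound |
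|---|---|---|---|
| 1 | $1$ | $1$ | $2$ |
| 2 | $\begin{bmatrix}\sqrt2&1\\1&\sqrt2\end{bmatrix}$ | $3+2\sqrt2$ | $4+2\sqrt2\approx6.83$ |
| 3 | $\begin{bmatrix}2&2&1\\2&3&2\\1&2&2\end{bmatrix}$ | $17+12\sqrt2$ | $18+12\sqrt2\approx34.97$ |

Table 1: Bounds from Theorem 8 for a cascade of $r$ components, valid for every $\beta>0$ and every discretization with $K$ nonsingular and $K+K^T$ positive semidefinite.

## 6 Conclusions

We have shown that matching extends to systems in which the control reaches the observation only through other components. For admissible networks satisfying (A1)–(A3), with the side system sufficiently damped when there are detours, two shifted scalar solves per component give parameter-independent convergence. Every other network admits, under the same assumptions, arbitrary regularized least squares problems. For constant couplings and a common operator we have found the sharp form of the interval $[\frac12,1]$, and determined when it is uniform in β.

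The results are analytical, and we have not tested the preconditioners numerically. They do not cover firm couplings that vanish or change sign, channels that mix diffusing and non-diffusing components, or the second derivative terms of a full Newton step.
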